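\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\AAA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Leakage of Undeleted-Safe Retraining Is a Hilbert Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unlearning algorithm is {\em undeleted-safe} (Cohen, Kohen, Nissim, and Stemmer, 2026) if its updates can be simulated from its initial output, the deleted records, and a declared leakage function. We ask how the necessary leakage can grow with the number of deletions, and answer this for exact retraining of real-analytic functionalities on large datasets. Let $\ell_k$ be the least number of real numbers that the simulator needs in order to recompute the output after $k$ deletions. We give an exact formula for $\ell_k$, and show that the sequences $\ell_0,\ell_1,\ell_2,\dots$ arising from real-valued functionalities are precisely the affine Hilbert functions of commutative algebra. In particular, if $m$ numbers suffice for one deletion, then $\binom{m+k-1}{k}$ suffice for $k$ deletions. Moreover, every deletion costs at least one more number, unless the functionality is locally a function of sums. Both bounds are tight. We also give a recipe for undeleted-safe algorithms that is not based on sums. For example, the posterior mean of a Cauchy location model has $\ell_k=2k+1$, whereas logistic regression needs leakage linear in the dataset size for a single deletion.
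\end{abstract}

\section{Introduction}

Data protection law lets individuals withdraw their records from a trained model. The usual goal of {\em machine unlearning} is to answer such a request with the model that retraining would produce \citep{cao}. Recently, \citet{ckns} showed that a stream of retrained models can expose the people who never asked for anything. They proposed a security notion, {\em undeleted-safety}, which confines the exposure to what was disclosed at the start.

In their setting, a curator publishes an output $\AAA(D)$ on a dataset $D$ and updates it after each of up to $k$ deletions. The curator is $(k,g)$-undeleted-safe if a simulator can produce the updates from $\AAA(D)$, the deleted records, and the value $g(D)$ of a {\em leakage function}. Every algorithm qualifies with $g(D)=D$, so the guarantee is only as good as $g$ is small. \citet{ckns} suggest minimizing $g$, and give a design recipe: release some sums over the dataset, and subtract the contribution of each deleted record.

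\paragraph{Leakage as a function of the number of deletions.}
For a sum, one number serves any number of deletions. For the median, a natural choice is a window of middle order statistics, whose width is proportional to $k$. Each functionality thus has a {\em leakage profile} $\ell_0,\ell_1,\ell_2,\dots$, where $\ell_k$ counts the numbers that must be given to the simulator for $k$ deletions. We ask:
\begin{center}
{\em Which leakage profiles are possible?}
\end{center}
For instance, can the first deletion be cheap while the second requires leaking much of the dataset? Can the leakage grow like $\log k$, or like $\sqrt k$? Is a smooth functionality whose leakage is independent of the dataset size necessarily built from sums? For analytic functionalities, all three answers turn out to be negative.

\subsection{Our contributions}

We consider exact retraining of a symmetric, real-analytic function $f$ of $N$ records, where $N$ is the number of records left after the deletions. This covers ridge regression, regularized logistic regression, and a fixed number of steps of full-batch gradient descent on a network with analytic activations and loss. We let $\ell_k(f)$ be the least dimension of a piecewise differentiable summary of $N+k$ records from which, given any $k$ of them, one can compute $f$ on the others.

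\paragraph{All possible profiles.}
Let $\N=\{0,1,\dots\}$. A set $O\subseteq\N^q$ is a {\em down-set} if $e\in O$ and $e'\leq e$ (coordinatewise) imply $e'\in O$. Write
$$
H_O(k)=\big|\{e\in O: e_1+\dots+e_q\leq k\}\big|.
$$
By a theorem of \citet{macaulay}, these are exactly the affine Hilbert functions, which count the polynomials of degree at most $k$ that are linearly independent modulo an ideal. We use only the combinatorial description.

\begin{theorem}[informal]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(1)] Let $f$ be a real-valued analytic functionality with $N\geq3\ell_K(f)+2$. Then there is a down-set $O$ such that $\ell_k(f)=H_O(k)$ for all $k\leq K$.
\item[(2)] For every finite nonempty down-set $O$ and every large enough $N$, there is a rational function $f$ of $N$ positive numbers with $\ell_k(f)=H_O(k)$ for all $k$.
\end{enumerate}
\end{theorem}

For outputs in $\R^d$, item (1) holds with a sum of $d$ Hilbert functions. It follows that {\em the first deletion controls all later ones}: if $\ell_1=m$, then $\ell_k\leq\binom{m+k-1}{k}$ on large datasets. One cannot get this by applying the one-deletion simulator repeatedly, since that simulator updates the output but need not be able to update the leakage. Indeed, the bound fails for infinitely differentiable functions (Remark~\ref{rem:smooth}). The theorem also imposes finer constraints. A real-valued profile can begin with $1,3,4,5$ or with $1,3,6,10$, but not with $1,3,4,6$.

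\paragraph{An exact formula, and a least leakage.}
Behind Theorem~\ref{thm:main} is a formula for $\ell_k$. A coalition that knows some of the records can run the simulator on every $k$ of them. The number of independent equations that it obtains about the other records is the rank of a Jacobian matrix, and this rank is a lower bound on $\ell_k$. We prove that the bound is attained (Theorem~\ref{thm:least}). That is, serving {\em all} coalitions costs no more than serving one. The optimal summary is also canonical, in that every other small summary locally determines it.

\paragraph{Sums, or one more number per deletion.}
If $\ell_{k+1}=\ell_k$ for even one value of $k$, and $N$ is large enough, then $f$ is locally a function of $\ell_k$ sums (Theorem~\ref{thm:sums}). So there is nothing between bounded and linear growth. In particular, a model with $d$ independent parameters whose exact retraining is undeleted-safe {\em without} leakage, for a {\em single} deletion from $n\geq4d+2$ records, is locally a function of $d$ sums.

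\paragraph{A second recipe.}
Once leakage is allowed, sums are no longer the only option. We show that posterior moments support exact deletion whenever the {\em reciprocal} of the likelihood has finite rank, as in Cauchy regression. For the posterior mean of a Cauchy location model, exactly $2k+1$ numbers are needed (Theorem~\ref{thm:cauchy}).

\begin{remark}
Dimension measures the amount of leakage, and is not a guarantee of differential privacy. It does translate to bits: at output precision $2^{-b}$, the cost is about $\ell_k\cdot b$ bits, and the lower bound holds for arbitrary randomized leakage (Lemma~\ref{lem:lower} and Theorem~\ref{thm:least}). Our general upper bound is not claimed to be efficient, and its summary also names a cell, of a fixed partition, that contains the dataset. The summaries of Section~\ref{sec:recipe} are explicit and need no partition. Our structural results do not cover functionalities that are only piecewise analytic, such as the median.
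\end{remark}

\subsection{A survey of prior work}

\paragraph{Memory lower bounds for unlearning.}
\citet{ghazi} and \citet{space} study the storage needed for unlearning in binary classification. For realizability testing, the latter give a lower bound in terms of the eluder dimension, and a $k$-deletion scheme whose size is roughly the $k$th power of the hollow star number. Closest to our setting, \citet{radic} consider deletion given only the model and the deleted records. They bound the information in the model from below by applying Fano's inequality to a family of possible requests. Our Lemma~\ref{lem:lower} is a differential version of this argument, and counting real-valued messages by the rank of a matrix of derivatives goes back at least to \citet{abelson}. What we add is the matching upper bound for general analytic functionalities, and the classification of the resulting profiles.

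\paragraph{Algorithms.}
Unlearning by subtracting from sums is due to \citet{cao}. Theorem~\ref{thm:sums} is a converse in the spirit of the Pitman--Koopman--Darmois theorem on sufficient statistics \citep{koopman}, although it involves no statistical model. \citet{gunn} sketches Taylor expansions to predict the effect of deletions approximately, under a stability assumption. Deleting from a posterior by dividing out a likelihood is standard \citep[see][]{nguyen}. Our recipe identifies a case in which finitely many numbers suffice to do so exactly.

\paragraph{Hilbert functions.}
Reading a down-set off a greedy basis is Macaulay's method. \citet{kalai} studied rank growth in matroids with full permutation symmetry, and \citet{fornasiero} prove eventual polynomial growth for matroids with commuting operators. Lemma~\ref{lem:downset} is an argument of this type. The proof of Theorem~\ref{thm:realize} uses two classical devices: turning a down-set into a point configuration \citep{hartshorne}, and interpolating with products of affine functions \citep{chungyao}.

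\section{Measuring the leakage}\label{sec:defs}

We recall the simplest variant of the security definition.

\begin{definition}[\citealp{ckns}]\label{def:safe}
Algorithm $\AAA$ is $(k,g)$-{\em undeleted-safe} if there is a simulator with the following property. For every dataset $D$ of size $n$ and every sequence of at most $k$ of its records, given $\AAA(D)$, $g(D)$, and these records, the simulator's output is close in distribution to the sequence of outputs that $\AAA$ produces as the records are deleted.
\end{definition}

In the two stronger variants, an attacker with side information adaptively chooses the order of the deletions, or also the records to corrupt. In the latter case the simulator makes its own corruptions, and the corrupted set is part of the outcome that has to match. For exact retraining, the choice of variant will not affect our bounds.

Throughout, $X\subseteq\R^p$ is open and connected. A {\em functionality} is a nonconstant real-analytic map $f=(f^1,\dots,f^d):X^N\to\R^d$ that is invariant under permuting its $N$ records. Given $k$, we put $n=N+k$. For $x\in X^n$ and a $k$-set $Y\subseteq[n]$, we write $f_Y(x)=f(x_{[n]\setminus Y})$.

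\begin{definition}[Leakage profile]
A map $G:X^n\to\R^m$ is a {\em $k$-summary} for $f$ if, for every $k$-set $Y$, the value $f_Y(x)$ is a function of $(G(x),x_Y)$. It is {\em regular} if it is continuously differentiable on an open set of full measure. We let $\ell_k(f)$ be the least $m$ for which a regular $k$-summary exists.
\end{definition}

Regularity prevents packing the dataset into the digits of one number. Nothing is assumed about the decoder. It may use the indices $Y$, but the decoders we construct need only the deleted values.

\begin{lemma}\label{lem:link}
Let $\AAA$ output $F_j(D')$ whenever the current dataset $D'$ has size $j$. Let $g$ be deterministic, and put $G=(F_n,g)$. If $\AAA$ is $(k,g)$-undeleted-safe in any of the three variants, with statistical distance below $1/2$, then $G$ is a $j$-summary for $F_{n-j}$ for every $j\leq k$. Conversely, if $G$ is such a summary, with decoders that use only the deleted values, then $\AAA$ satisfies all three variants with perfect simulation.
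\end{lemma}

\begin{proof}
Consider the attacker that has no side information and deletes $Y$ in a fixed order. Suppose that $G(x)=G(x')$ and $x_Y=x'_Y$. For each $v$, the probability that the simulator uses exactly the records in $Y$ and reports the final output $v$ is the same for $x$ and $x'$. It exceeds $1/2$ at the correct value for each dataset, so the two correct values coincide. Conversely, a simulator can run the attacker, copy its corruptions, and answer its requests with the decoders.
\end{proof}

\begin{remark}\label{rem:trajectory}
Thus $\ell_k$ counts everything given to the simulator, including the initial output. We treat one final size $N$ at a time because the maps $F_j$ need not be related to each other. The least dimension that serves the whole sequence of outputs lies between $\max_{j\leq k}\ell_j(F_{n-j})$ and $\sum_{j\leq k}\ell_j(F_{n-j})$. In the examples of Section~\ref{sec:recipe}, the $k$-summary serves the whole sequence at no extra cost.
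\end{remark}

\subsection{The deletion rank}

A matrix of analytic functions on a connected open set attains its maximal rank outside a closed null set. We call this its {\em generic rank}. It equals the rank over the field $\K$ of quotients of analytic functions, and we do linear algebra with such matrices over $\K$.

For disjoint $A,C\subseteq[n]$, let $J(A,C)$ be the Jacobian of $(f_Y)_{Y\subseteq A,\,|Y|=k}$ with respect to $x_C$. One should think of $A$ as a coalition and of $C$ as its victims. By symmetry, the generic rank depends only on the two sizes. We denote it by $R_k(s,t)$, where $|A|=k+s$, $|C|=t$, and $s+t\leq N$.

\begin{definition}
The {\em deletion rank} of $f$ is $\rho_k=\max_{s+t\leq N}R_k(s,t)$.
\end{definition}

Clearly $R_k(s,t)$ is nondecreasing in $s$ and $t$. It is also nondecreasing in $k$, as one can add a new record to $A$ and to every $Y$. Hence $1\leq\rho_0\leq\rho_1\leq\cdots$, and $\rho_0=\rank f$ is the generic rank of the Jacobian of $f$. The next lemma says that small sets already attain the maximum.

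\begin{lemma}\label{lem:sat}
If $r\geq\rho_k$, then $R_k(s,t)=R_k(\min\{s,r\},\min\{t,r\})$. In particular, $R_k(s,t)=\rho_k$ whenever $s,t\geq\rho_k$ and $s+t\leq N$.
\end{lemma}

\begin{proof}
Fix $C$ of size $t$, and suppose that $R_k(s+1,t)=R_k(s,t)$. Then adding an index to a $(k+s)$-set $A\subseteq[n]\setminus C$ never changes the row space of $J(A,C)$. So two such sets that differ by a swap have the same row space, and hence all of them do. Every $k$-set $Y\subseteq[n]\setminus C$ lies in one of them, so $R_k(s',t)=R_k(s,t)$ for all $s'\geq s$. Thus $R_k(\cdot,t)$ increases strictly until it becomes constant. Since it is at most $r$, it is constant from $s=r$ on.

Similarly, if $R_k(s,t+1)=R_k(s,t)$, then the columns of each further record lie in the column space of $J(A,C)$. So $R_k(s,\cdot)$ is constant from $t=r$ on.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
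\leavevmode
\begin{enumerate}
\item[(1)] $\ell_k(f)\geq\rho_k$.
\item[(2)] Let $U\subseteq X^n$ be open and nonempty, and let $M$ be any randomized function of $x$. Suppose that for every $x\in U$ and every $k$-set $Y$, a decoder given $(M,x_Y)$ finds $f_Y(x)$ to within $2^{-b}$ in each coordinate with probability at least $1-\beta$. Then $I(x;M)\geq(1-\beta)\rho_kb-O(1)$ for some distribution of $x$ on $U$. The constant does not depend on $b$ or $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $G$ be a regular $k$-summary and let $C\subseteq[n]$. On a dense open set, $G$ is continuously differentiable and $\partial G/\partial x_C$ has locally constant rank. There, the fibers of $x_C\mapsto G(x)$ are manifolds, and $f_Y$ is constant on them for every $Y$ disjoint from $C$. Therefore
\begin{equation}\label{eq:kernel}
\ker\,\partial G/\partial x_C\ \subseteq\ \ker J([n]\setminus C,\,C).
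\end{equation}
Choose $C$ and the point so that the matrix on the right has rank $\rho_k$.

(2) Choose a point of $U$ and a nonsingular $\rho_k\times\rho_k$ submatrix of some $J(A,C)$ at that point. Freeze all coordinates of $x$ other than those indexing its columns. In particular, $x_A$ is frozen. By the inverse function theorem, the outputs $V_1,\dots,V_{\rho_k}$ indexing its rows can take all values in some fixed cube. Choose $x$ so that they are independent and uniform on a grid of spacing $3\cdot2^{-b}$ in this cube. Each $V_i$ has entropy $b-O(1)$, and can be recovered from $M$ with probability at least $1-\beta$. By independence and Fano's inequality, $I(x;M)\geq\sum_iI(V_i;M)\geq(1-\beta)\rho_kb-O(1)$.
\end{proof}

\begin{example}[Logistic regression]
Let $X=\R$, where a record is a feature multiplied by its $\pm1$ label, and let $f(x)$ minimize $\theta^2/2+\sum_j\log(1+e^{-x_j\theta})$ over $\theta\in\R$. We show that $\ell_1(f)\geq m:=\lfloor n/2\rfloor$.

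Put $\theta_i=f_{\{i\}}(x)$ and $\chi(t)=\frac{d}{dt}\frac{t}{1+e^t}$. By implicit differentiation, $J(A,C)$ equals $(\chi(\theta_ix_j))_{i\in A,j\in C}$ up to positive row factors. Take $|A|=|C|=m$ and $x=\varepsilon\xi$, with the $\xi_j$ distinct and positive. Then $\theta_i=\varepsilon\eta_i+O(\varepsilon^2)$, where the $\eta_i=\frac12\sum_{j\neq i}\xi_j$ are also distinct and positive. Since $\chi$ is not a polynomial, its Taylor series has at least $m$ nonzero terms. Let $c_1t^{e_1},\dots,c_mt^{e_m}$ be the first ones. By the Cauchy--Binet formula, the coefficient of $\varepsilon^{2(e_1+\dots+e_m)}$ in the determinant is $c_1\cdots c_m\det(\eta_i^{e_l})\det(\xi_j^{e_l})$. Generalized Vandermonde determinants with distinct positive nodes are nonzero, so $\rho_1\geq m$.
\end{example}

\section{The least leakage}

We now show that the deletion rank is the right answer, as long as it is below about a third of the number of remaining records.

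\begin{theorem}\label{thm:least}
Let $r=\rho_k$, and suppose that $N\geq3r+2$. Then $\ell_k(f)=r$. Moreover, there is a regular $k$-summary $G$ of dimension $r$ with the following properties.
\begin{enumerate}
\item[(1)] If $G'$ is any regular $k$-summary of dimension less than $N-2r$, then $G$ is locally a function of $G'$ on a dense open set.
\item[(2)] There is an open set of full measure such that, on each of its compact subsets, rounding $G$ to $rb+O(1)$ bits suffices to decode every $f_Y$ to within $2^{-b}$.
\end{enumerate}
\end{theorem}

The idea is to construct the fibers of $G$ first. We collect the small changes to a few records that are invisible to all deletions of other records. We then show that these changes fit together into a foliation of codimension $r$.

\begin{proof}
View elements of $\K^{pn}$ as vector fields on $X^n$, with one $\K^p$-component per record. For $C\subseteq[n]$ with $|C|\leq N-r$, let
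$$
T_C=\{\tau \text{ supported in } C:\ \tau f_Y=0 \text{ for every $k$-set $Y$ disjoint from } C\}.
$$
This is the kernel of $J([n]\setminus C,C)$. We use three facts.
\begin{enumerate}
\item[(a)] If $r\leq|C|\leq N-r$, then $\dim T_C=p|C|-r$.
\item[(b)] If $C\subseteq C'$ and $|C'|\leq N-r$, then $T_C$ consists of the elements of $T_{C'}$ supported in $C$.
\item[(c)] If $|B|=r$ and $j\notin B$, then every vector in $\K^p$ is the $j$th component of an element of $T_{B\cup\{j\}}$.
\end{enumerate}
Fact (a) is Lemma~\ref{lem:sat}. The same lemma shows that $J([n]\setminus C,C)$ has the same rank as its submatrix $J([n]\setminus C',C)$, which gives (b). For (c), the projection to the $j$th component has kernel $T_B$ by (b), so it has rank $p$ by (a).

\paragraph{The kernels fit together.}
Fix $B$ of size $r$. For $j\notin B$ and $i\in[p]$, choose $\tau_{j,i}\in T_{B\cup\{j\}}$ whose $j$th component is the $i$th unit vector. Let
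$$
T=T_B\oplus\spn\{\tau_{j,i}:j\notin B,\ i\in[p]\}.
$$
This space has codimension $r$. Write $T[C]$ for its elements that are supported in $C$. If $C\supseteq B$ and $|C|\leq N-r$, then $T[C]$ is spanned by $T_B$ and the $\tau_{j,i}$ with $j\in C\setminus B$. It is thus a subspace of $T_C$ of dimension $p|C|-r$, so it equals $T_C$. Applying this to $C\cup B$ and using (b), we get
\begin{equation}\label{eq:glue}
T[C]=T_C\qquad\text{for every $C$ with }|C|\leq N-2r.
\end{equation}
Note that $N-2r\geq r+2$. Any two of the generators of $T$ lie in a common $T_C$ with $|C|\leq r+2$. Each $T_C$ is closed under Lie brackets by its definition, so $T$ is closed under Lie brackets too.

\paragraph{Every deletion is served.}
Fix a $k$-set $Y$, let $Z=[n]\setminus Y$, and choose $B'\subseteq Z$ of size $r$. Let $\tau\in T[Z]$. By (c) and~\eqref{eq:glue}, we can subtract from $\tau$ elements of $T_{B'\cup\{j\}}\subseteq T$, for $j\in Z\setminus B'$, and be left with an element of $T[B']=T_{B'}$. All of these fields annihilate $f_Y$, so $\tau f_Y=0$. The same decomposition shows that $\dim T[Z]=p|Z|-r$.

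Outside a closed null set, the finitely many matrices involved are analytic and have their generic ranks, so all of the above holds pointwise. By the Frobenius theorem, each remaining point has a neighborhood $U$ with an analytic submersion $G_U:U\to\R^r$ whose differential has kernel $T$. The differential of $(G_U,x_Y)$ has kernel $T[Z]$. By the dimension count this map is a submersion, and its kernel annihilates $f_Y$. After shrinking $U$, every $f_Y$ is therefore an analytic function of $(G_U,x_Y)$ on $U$. Discarding another null set, we may also assume that on $U$ the records range over disjoint sets, so that values identify indices.

\paragraph{A global summary.}
Cover almost all of $X^n$ by countably many disjoint open dyadic cubes, each with closure inside some $U$. On each cube, let $G$ be $G_U$ followed by an invertible affine map, chosen so that different cubes land in disjoint balls of $\R^r$. On the remaining null set, let $G$ be any injection into one more ball. This is a regular $k$-summary. Together with Lemma~\ref{lem:lower}, it gives $\ell_k(f)=r$.

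A compact subset of the union of the cubes meets finitely many of them, and the decoders are Lipschitz near its image. This proves (2). For (1), let $G'$ have dimension $m<N-2r$. The kernel of an $m$-row matrix is spanned by vectors with at most $m+1$ nonzero entries. By~\eqref{eq:kernel} and~\eqref{eq:glue}, on a dense open set all such vectors in $\ker dG'$ lie in $T=\ker dG$. The claim follows from the constant rank theorem.
\end{proof}

\section{How the leakage grows}

\subsection{Leakage profiles are Hilbert functions}

To compare different values of $k$, we index the rows of $J$ by the members of the coalition who {\em stay}. Their number $s$ does not change as $k$ grows.

\begin{lemma}\label{lem:downset}
For every $0\leq s\leq N$ there are down-sets $O_1,\dots,O_d\subseteq\N^s$, possibly empty, such that $R_k(s,N-s)=\sum_{a=1}^dH_{O_a}(k)$ for all $k\geq0$.
\end{lemma}

\begin{proof}
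Take variables $z\in X^{N-s}$ and $u_1,u_2,\ldots\in X$. We work over the field of quotients of analytic functions of finitely many of them. For an $s$-set $S$ of positive integers and $a\in[d]$, let $w(S,a)=\nabla_zf^a(u_S,z)$. Then
$$
R_k(s,N-s)=\dim\spn\{w(S,a):S\subseteq[k+s],\ a\in[d]\}.
$$
Put $S<S'$ if the largest element of $S\triangle S'$ is in $S'$, and order the pairs $(S,a)$ first by $S$ and then by $a$. Call a pair {\em new} if $w(S,a)$ is not spanned by the vectors of earlier pairs. The pairs with $S\subseteq[k+s]$ form an initial segment, so the dimension above is the number of new pairs among them.

Encode $S=\{i_1<\dots<i_s\}$ by its gaps,
$$
e(S)=(i_1-1,\ i_2-i_1-1,\ \dots,\ i_s-i_{s-1}-1).
$$
This is a bijection onto $\N^s$, and $S\subseteq[k+s]$ if and only if the entries of $e(S)$ sum to at most $k$. It remains to check that $O_a=\{e(S):(S,a)\text{ is new}\}$ is a down-set.

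Suppose that $e(S)\leq e(S')$ and that $(S,a)$ is not new. Sending each gap of $S$ into the corresponding gap of $S'$ gives an increasing injection $\sigma$ of the positive integers with $\sigma(S)=S'$. Renaming each $u_i$ as $u_{\sigma(i)}$ preserves linear relations, and $\sigma$ preserves the order of pairs. So an expression for $w(S,a)$ in terms of earlier vectors becomes such an expression for $w(S',a)$. Hence $(S',a)$ is not new.
\end{proof}

\begin{theorem}\label{thm:hilbert}
Let $f:X^N\to\R^d$ be a functionality.
\begin{enumerate}
\item[(1)] If $N\geq3\rho_K+2$, and in particular if $N\geq3\ell_K(f)+2$, then there are down-sets $O_1,\dots,O_d$ with $\ell_k(f)=\sum_aH_{O_a}(k)$ for all $k\leq K$.
\item[(2)] If $\ell_1(f)\leq m$, $k\geq1$, and $N\geq3\binom{m+k-1}{k}+2$, then $\ell_k(f)\leq\binom{m+k-1}{k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $s=\rho_K$. For $k\leq K$, Theorem~\ref{thm:least} and Lemma~\ref{lem:sat} give $\ell_k(f)=\rho_k=R_k(s,N-s)$. Apply Lemma~\ref{lem:downset}.

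(2) Fix any $s$, take the down-sets of Lemma~\ref{lem:downset}, and let $m_a=H_{O_a}(1)$. Then $\sum_am_a\leq\rho_1\leq m$. A nonempty $O_a$ contains $m_a-1$ unit vectors, and all its elements are supported on their coordinates. So $H_{O_a}(k)\leq\binom{m_a+k-1}{k}$, the number of monomials of degree $k$ in $m_a$ variables. Using disjoint sets of variables for different $a$ shows that the sum is at most $\binom{m+k-1}{k}$. As $s$ was arbitrary, this bounds $\rho_k$, and Theorem~\ref{thm:least} applies.
\end{proof}

\begin{remark}[Analyticity is needed]\label{rem:smooth}
Let $X=(0,\infty)$ and $N+2=3m$. Let $\beta_l$ be a smooth nonnegative bump that is positive exactly on $I_l=(l-\frac14,l+\frac14)$, and put $B_l(x)=\sum_j\beta_l(x_j)$. Define
$$
f=\sum_{i=1}^mB_{2m+i}\prod_{l\in[3m]\setminus\{2i-1,2i\}}B_l.
$$
The $i$th term is nonzero only if the $N$ records occupy the $N$ intervals named in its product. A dataset of $N+1$ records covers at most one of these patterns, so at most two single deletions give a nonzero output. Listing these records and outputs shows that $\ell_1\leq4$. Now take $N+2$ records with $x_l\in I_l$. The $m$ outputs $f_{\{2i-1,2i\}}$ have a Jacobian of rank $m$ in the last $m$ records wherever the derivatives $\beta_l'(x_l)$ are nonzero. By~\eqref{eq:kernel}, which does not use analyticity, $\ell_2\geq(N+2)/3$.
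\end{remark}

\subsection{When the growth stops}

We say that $f$ is {\em locally a function of $r$ sums} if there is an analytic map $\phi$, from an open subset of $X$ of full measure to $\R^r$, such that almost every dataset has a neighborhood on which
$$
f(x)=\psi\big(\phi(x_1)+\dots+\phi(x_N)\big)
$$
for some analytic $\psi$. Only $\psi$ may depend on the neighborhood.

\begin{theorem}\label{thm:sums}
If $\rho_{k+1}=\rho_k=r$ for some $k\geq0$, and $N\geq4r+1$, then $f$ is locally a function of $r$ sums. Conversely, if $f$ is locally a function of $r$ sums, then $\rho_k\leq r$ for all $k$.
\end{theorem}

The proof is given in Appendix~\ref{app:sums}.

\begin{corollary}\label{cor:gap}
\leavevmode
\begin{enumerate}
\item[(1)] If $N\geq4\ell_k(f)+1$, then $\ell_k(f)\geq k+\rank f$, or $f$ is locally a function of at most $\ell_k(f)$ sums.
\item[(2)] Let $F_n$ and $F_{n-1}$ be functionalities with values in $\R^d$, where $\rank F_{n-1}=d$ and $n\geq4d+2$. If exact retraining is $1$-undeleted-safe without leakage, with statistical distance below $1/2$, then $F_{n-1}$ is locally a function of $d$ sums.
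\end{enumerate}
\end{corollary}

\begin{proof}
We have $\rank f=\rho_0\leq\dots\leq\rho_k\leq\ell_k(f)$. Either all $k$ steps from $\rho_0$ to $\rho_k$ are strict, or Theorem~\ref{thm:sums} applies. For (2), Lemma~\ref{lem:link} gives $\ell_1(F_{n-1})\leq d$, so the first alternative in (1) fails for $k=1$.
\end{proof}

\section{Algorithms attaining the bounds}\label{sec:recipe}

\subsection{A recipe based on posterior moments}

Consider a Bayesian model with a positive likelihood $\kappa(x,\theta)$. Let $\E$ denote expectation under the posterior of the full dataset. After the records in $Y$ are deleted, the posterior mean of a function $h$ becomes
\begin{equation}\label{eq:bayes}
\frac{\E[h\,Q_Y]}{\E[Q_Y]},\qquad\text{where}\quad Q_Y(\theta)=\prod_{i\in Y}\frac1{\kappa(x_i,\theta)}.
\end{equation}
Sums are available when the functions $\log\kappa(x,\cdot)$ span a finite-dimensional space. Equation~\eqref{eq:bayes} suggests a different recipe for the case where the functions $1/\kappa(x,\cdot)$ do:
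\begin{enumerate}
\item[(1)] Choose a basis for the span of all products of at most $k$ reciprocal likelihoods.
\item[(2)] Leak $\E[v]$ and $\E[hv]$ for each basis element $v$, assuming that these are finite.
\item[(3)] After each deletion, expand $Q_Y$ in the basis and evaluate~\eqref{eq:bayes}.
\end{enumerate}
By Lemma~\ref{lem:link}, this is undeleted-safe against adaptive attackers, with leakage whose dimension is independent of $n$. It applies, for example, to linear regression with Student-$t$ noise of known scale and an odd number of degrees of freedom, where $1/\kappa$ is a polynomial in $\theta$. In the simplest such model we can show that the recipe is optimal.

\begin{theorem}\label{thm:cauchy}
Let $f:\R^N\to\R$ be the posterior mean of $\theta$ for the Cauchy likelihood $\kappa(x,\theta)\propto1/(1+(x-\theta)^2)$, under a prior $\mu$ whose support is compact and infinite. For every $k$ and all large enough $N$ we have $\ell_k(f)=\rho_k=2k+1$. The first $2k+1$ posterior moments form an optimal summary.
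\end{theorem}

The proof is given in Appendix~\ref{app:cauchy}. By the converse part of Theorem~\ref{thm:sums}, no number of sums that is independent of $N$ computes this functionality, even locally.

\subsection{Every Hilbert function occurs}

The same idea yields item (2) of Theorem~\ref{thm:main}. The functionality below is, up to normalization, a marginal likelihood.

\begin{theorem}\label{thm:realize}
Let $q\geq1$, let $O\subseteq\N^q$ be a finite nonempty down-set, and let $\Theta=O+(1,\dots,1)$. On $X=(0,\infty)$ define
$$
P_\theta(y)=\pi+\theta_1y+\dots+\theta_qy^q,\qquad f(x)=\sum_{\theta\in\Theta}\ \prod_{j=1}^N\frac1{P_\theta(x_j)}.
$$
If $N\geq q+|O|$, then $\ell_k(f)=H_O(k)$ for all $k\geq0$.
\end{theorem}

\begin{proof}
Let $V_k$ be the space of functions on $\Theta$ given by polynomials of degree at most $k$. It is spanned by the functions $\prod_i\binom{\theta_i-1}{e_i}$ with $e_1+\dots+e_q\leq k$. Such a function is nonzero at $e'+(1,\dots,1)$ if and only if $e\leq e'$. So those with $e\notin O$ vanish on $\Theta$, and the others are independent by triangularity. Hence $\dim V_k=H_O(k)$.

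Let $w(\theta)=\prod_{j\in[n]}P_\theta(x_j)^{-1}$ and $Q_Y(\theta)=\prod_{i\in Y}P_\theta(x_i)$. Then $f_Y=\sum_\theta Q_Y(\theta)w(\theta)$ and $Q_Y\in V_k$. Thus the numbers $\sum_\theta v(\theta)w(\theta)$, for $v$ in a basis of $V_k$, form a $k$-summary.

For the lower bound, take $|A|=k+q$ and $|C|=|O|$. For $Y\subseteq A$ and $j\in C$,
$$
\frac{\partial f_Y}{\partial x_j}=-\sum_{\theta\in\Theta}Q_Y(\theta)\cdot w(\theta)\cdot\frac{P_\theta'(x_j)}{P_\theta(x_j)}.
$$
This writes $-J(A,C)$ as a product of three matrices, the middle one diagonal and invertible.

The polynomials $P_\theta$ are nonconstant and pairwise coprime. Indeed, a common root of two of them is a root of their difference, so it is algebraic, and this would make $\pi$ algebraic. Their logarithmic derivatives therefore have disjoint nonempty sets of poles, and are linearly independent. So the third matrix is generically invertible.

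For the first matrix, let the records in $A$ be distinct. For each $Y$ there is a point $\theta^Y\in\R^q$ with $P_{\theta^Y}(y)=\pi\prod_{i\in A\setminus Y}(1-y/x_i)$. We have $Q_{Y'}(\theta^Y)\neq0$ if and only if $Y'=Y$. Thus the $\binom{k+q}{k}$ polynomials $Q_Y$ are independent on $\R^q$, and so they span all polynomials of degree at most $k$. The first matrix therefore has rank $\dim V_k$, which gives $\rho_k\geq H_O(k)$.
\end{proof}

Taking $O=\{0,\dots,K\}$ gives $\ell_k=k+1$ for $k\leq K$, so Corollary~\ref{cor:gap}(1) is tight. Taking all vectors in $\N^{m-1}$ with sum at most $K$ gives $\ell_k=\binom{m+k-1}{k}$ for $k\leq K$, so Theorem~\ref{thm:hilbert}(2) is tight.

\begin{thebibliography}{99}

\bibitem[Abelson(1980)]{abelson}
H.~Abelson. Lower bounds on information transfer in distributed computations. {\em Journal of the ACM}, 27(2), 1980.

\bibitem[Cao and Yang(2015)]{cao}
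Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. In {\em IEEE Symposium on Security and Privacy}, 2015.

\bibitem[Cherapanamjeri et~al.(2025)]{space}
Y.~Cherapanamjeri, S.~Garg, N.~Rajaraman, A.~Sekhari, and A.~Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.

\bibitem[Chung and Yao(1977)]{chungyao}
K.~C. Chung and T.~H. Yao. On lattices admitting unique Lagrange interpolations. {\em SIAM Journal on Numerical Analysis}, 14(4), 1977.

\bibitem[Cohen et~al.(2026)]{ckns}
A.~Cohen, R.~Kohen, K.~Nissim, and U.~Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

\bibitem[Fornasiero and Kaplan(2024)]{fornasiero}
A.~Fornasiero and E.~Kaplan. Hilbert polynomials for finitary matroids. {\em Pacific Journal of Mathematics}, 333(2), 2024.

\bibitem[Ghazi et~al.(2023)]{ghazi}
B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sekhari, and C.~Zhang. Ticketed learning-unlearning schemes. In {\em COLT}, 2023.

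\bibitem[Gunn(2026)]{gunn}
S.~Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

\bibitem[Hartshorne(1966)]{hartshorne}
R.~Hartshorne. Connectedness of the Hilbert scheme. {\em Publications Math\'ematiques de l'IH\'ES}, 29, 1966.

\bibitem[Kalai(1990)]{kalai}
G.~Kalai. Symmetric matroids. {\em Journal of Combinatorial Theory, Series B}, 50(1), 1990.

\bibitem[Koopman(1936)]{koopman}
B.~O. Koopman. On distributions admitting a sufficient statistic. {\em Transactions of the AMS}, 39(3), 1936.

\bibitem[Macaulay(1927)]{macaulay}
F.~S. Macaulay. Some properties of enumeration in the theory of modular systems. {\em Proceedings of the London Mathematical Society}, 26, 1927.

\bibitem[Nguyen et~al.(2020)]{nguyen}
Q.~P. Nguyen, B.~K.~H. Low, and P.~Jaillet. Variational Bayesian unlearning. arXiv:2010.12883, 2020.

\bibitem[Radi\'c et~al.(2026)]{radic}
L.~Radi\'c, V.~Singhal, and A.~Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

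\end{thebibliography}

\appendix

\section{A profile that stalls comes from sums}\label{app:sums}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
We begin with the converse. If $f$ is locally a function of $r$ sums, then at almost every dataset each row of $J(A,C)$ is a combination of the $r$ vectors $(\nabla\phi_i(x_j))_{j\in C}$. Hence $\rho_k\leq r$.

Now assume that $\rho_k=\rho_{k+1}=r$ and $N\geq4r+1$. For $r\leq t\leq3r+1$ and $z\in X^t$, define the real vector space
$$
W(z)=\spn\{\nabla_zf^a(u,z):u\in X^{N-t},\ a\in[d]\}.
$$

\paragraph{These spaces have dimension $r$.}
Let $s=N-t\geq r$. By Lemma~\ref{lem:sat}, $R_k(s,t)=R_{k+1}(s,t)=r$. So the down-sets of Lemma~\ref{lem:downset} have no element with sum $k+1$, and hence none with a larger sum. Thus $R_j(s,t)\leq r$ for all $j$. Any finitely many tuples $u$ can be placed in disjoint positions of a large enough coalition, so $\dim W(z)\leq r$ for every $z$.

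Call $z$ {\em good} if the projection of $W(z)$ to every set of $r$ records has dimension $r$. Since $R_k(s,r)=r$, the good tuples form an open set of full measure. If $z'$ is a subtuple of $z$ with at least $r$ records, then projection maps $W(z)$ into $W(z')$, by the symmetry of $f$. If $z$ is good, it follows that $z'$ is good and that this projection is an isomorphism.

\paragraph{Each record contributes separately.}
By Fubini's theorem, fix $b\in X^r$ such that $(b,z)$ is good for almost every $z\in X^{2r+1}$. Then $X_0=\{y\in X:(b,y)\text{ is good}\}$ is open and has full measure. Fix a basis $c_1,\dots,c_r$ of $W(b)$. For $y\in X_0$, each $c_i$ has a unique lift $(c_i,\omega_i(y))\in W(b,y)$. Locally, $W(b,y)$ is spanned by $r$ analytic gradients, so $\omega_i$ is an analytic $1$-form on $X_0$.

Let $z\in X^{2r+1}$ be such that $(b,z)$ is good. The lift of $c_i$ to $W(b,z)$ projects to its lift in each $W(b,z_j)$. It therefore equals $(c_i,\omega_i(z_1),\dots,\omega_i(z_{2r+1}))$. Projecting away $b$ shows that $W(z)$ has the basis
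$$
\Omega_i=\big(\omega_i(z_1),\dots,\omega_i(z_{2r+1})\big),\qquad i\in[r].
$$

\paragraph{The contributions are gradients.}
Near such a $z$, the space $W$ is spanned by the differentials of $r$ functions $h_1,\dots,h_r$, each of the form $f^a(u,\cdot)$. Write $\Omega_i=\sum_l\alpha_l\,dh_l$. Then $d\Omega_i=\sum_ld\alpha_l\wedge dh_l$ vanishes on pairs of vectors in $W(z)^\perp$.

Take any $v,v'\in\R^p$. Since $W(z)$ projects injectively to any $r$ records, there is a vector in $W(z)^\perp$ with first component $v$ and support in $\{1,\dots,r+1\}$. There is another with first component $v'$ and support in $\{1,r+2,\dots,2r+1\}$. The two supports meet only in the first record, so evaluating $d\Omega_i$ on this pair gives $d\omega_i(z_1)(v,v')=0$. This holds for almost every $z_1$, so $\omega_i$ is closed. Cover almost all of $X_0$ by disjoint open cubes, and let $\phi_i$ be a primitive of $\omega_i$ on each cube.

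\paragraph{Recovering $f$.}
Let $\Phi(x)=\sum_{j\leq N}\phi(x_j)$. Consider the datasets $x\in X^N$ for which $\Phi$ is defined and $(b,x_Z)$ is good for every $(2r+1)$-set $Z\subseteq[N]$. They form an open set of full measure. For such an $x$ and each $Z$, the gradient of $f^a$ in $x_Z$ lies in $W(x_Z)$, so it is a unique combination of $\Omega_1,\dots,\Omega_r$. Two sets $Z$ that share at least $r$ records give the same coefficients, by injectivity of the projection. So all sets $Z$ do, and $df^a$ is a combination of $d\Phi_1,\dots,d\Phi_r$. These $r$ differentials are independent, and hence $f$ is an analytic function of $\Phi$ near $x$.
\end{proof}

\section{The Cauchy posterior mean}\label{app:cauchy}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
Let $q_y(\theta)=1+(y-\theta)^2$. For $\vec y\in\R^k$, let $Q_{\vec y}=\prod_iq_{y_i}$. This is a polynomial of degree $2k$ in $\theta$, so the upper bound follows from~\eqref{eq:bayes}. It remains to show that $\rho_k\geq2k+1$.

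For a probability measure $\nu$ with compact infinite support, let $\mathcal P_k(\nu)$ be the space of polynomials of degree at most $2k+1$ with $\nu$-mean zero. It has dimension $2k+1$, and it contains
$$
S^\nu_{\vec y}(\theta)=\left(\theta-\frac{\E_\nu[\theta Q_{\vec y}]}{\E_\nu[Q_{\vec y}]}\right)Q_{\vec y}(\theta).
$$

\paragraph{The polynomials $S^\nu_{\vec y}$ span $\mathcal P_k(\nu)$.}
We use induction on $k$, for all $\nu$ at once. The case $k=0$ is clear. For $k=1$, translate so that $\nu$ has mean zero, and let $m_2,m_3$ be its next two moments. Then
$$
\E_\nu[q_y]\cdot S_y^\nu=\big((1+m_2+y^2)\theta+2m_2y-m_3\big)\big(y^2-2y\theta+1+\theta^2\big).
$$
The coefficients of $y^4,y^3,y^2$ have degrees $1,2,3$ in $\theta$, so the span has dimension $3$.

For $k\geq2$, let $\nu_y$ be the probability measure proportional to $q_y\nu$. Then $S^\nu_{(\vec y,y)}=q_yS^{\nu_y}_{\vec y}$ for $\vec y\in\R^{k-1}$. By induction, the span contains $q_y\mathcal P_{k-1}(\nu_y)$, which has dimension $2k-1$. For $y\neq y'$, the polynomials $q_y$ and $q_{y'}$ are coprime, so the two corresponding spaces intersect in the mean-zero multiples of $q_yq_{y'}$ of degree at most $2k+1$. As $q_yq_{y'}$ has positive mean, this intersection has dimension $2k-3$. The two spaces together thus have dimension $2k+1$.

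\paragraph{Passing to the Jacobian.}
Replace each record $x_j$ by $\zeta_j=1/x_j$, and rescale $q_{x_j}$ to $\tilde q_{\zeta_j}(\theta)=(1-\zeta_j\theta)^2+\zeta_j^2$. This changes neither generic ranks nor the span above, and from now on $Q$ and $S$ are defined using $\tilde q$. Everything extends analytically to $\zeta=0$, where $\tilde q_0=1$. For small $\zeta$,
$$
\sigma(\zeta,\theta):=\partial_\zeta\log\tilde q_\zeta(\theta)=-2\sum_{l\geq0}{\rm Re}\big[(\theta+\mathrm i)^{l+1}\big]\zeta^l .
$$
Define $\Lambda_\nu(\vec y,\zeta)=\E_\nu[S^\nu_{\vec y}\cdot\sigma(\zeta,\cdot)]$. Let $\nu$ be the posterior of the full dataset. Differentiating under the integral gives
$$
\frac{\partial f_Y}{\partial\zeta_j}=-\frac{\Lambda_\nu(\zeta_Y,\zeta_j)}{\E_\nu[Q_{\zeta_Y}]}\qquad\text{for }j\notin Y.
$$

By the spanning claim and analyticity, there is an $L$, depending only on $k$ and $\mu$, such that $\mathcal P_k(\mu)$ is spanned by the Taylor coefficients of $S^\mu_{\vec y}$ at $0$ of order less than $L$ in each variable. The first $2k+1$ Taylor coefficients of $\sigma$ are polynomials of degrees $1,\dots,2k+1$. An element of $\mathcal P_k(\mu)$ that is orthogonal to all of them in $L^2(\mu)$ is also orthogonal to the constants, and hence to itself. It is then zero, because $\mu$ has infinite support. So the matrix of the corresponding mixed Taylor coefficients of $\Lambda_\mu$ has rank $2k+1$.

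Let $N$ be large enough that $n\geq kL+2k+1$. Let $A$ consist of $k$ groups of $L$ records, and let $C$ consist of $2k+1$ other records. Consider the rows of $J(A,C)$ in which $Y$ takes one record from each group. Up to nonzero row factors, their entries are the values of the single function $\Lambda_\nu$ on a product grid. Forming divided differences on this grid amounts to row and column operations. Now let all $\zeta_j$ tend to $0$ through distinct nonzero values. The density of $\nu$ with respect to $\mu$ tends uniformly to $1$, so $\Lambda_\nu\to\Lambda_\mu$ locally uniformly, together with all derivatives. The divided differences therefore converge to the mixed Taylor coefficients above. Since rank is lower semicontinuous, $\rho_k\geq2k+1$.
\end{proof}

\end{document}
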